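\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp Approximation Rates of Level-Set Neural Networks\\ for Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact order of $H^1$ approximation by the level-set neural networks of Hu, Jin, Wang and Xu. Suppose that the solution of an interface problem in $\mathbb R^d$ is piecewise $H^{3/2+r}$ and that the level-set function has H\"older smoothness $\beta\ge1$. For $\tanh$ networks of constant depth, width $W$ and polynomially bounded parameters, the worst-case error is of order $(W^2\log W)^{-\kappa}$, with $\kappa=\min\{\frac{2r+1}{2d},\frac{r+\beta}{2(d-1)}\}$. For smooth level-set functions the exponent of $W$ is $(2r+1)/d$, whereas the previous exponent was less than $1/(d+1)$ for every $r$. In that case we also obtain the exact order for the flux in $H_{\rm div}$. Finally, we show that the level-set input strictly improves on the rate of standard networks for an explicit range of $(d,r,\beta)$, but not for smooth interfaces.
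\end{abstract}

\section{Introduction}
Models of composite materials, layered media and two-phase flows lead to elliptic equations whose coefficients jump across a surface. Their solutions are regular on either side of the surface but have a kink along it. An efficient approximation must reproduce the kink without losing the benefit of the piecewise regularity.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. A level-set function $\phi$ divides it into $\Omega_1=\{x\in\Omega:\phi>0\}$, $\Omega_2=\{x\in\Omega:\phi<0\}$ and the interface $\Gamma=\{x\in\Omega:\phi=0\}$. The model problem is
\begin{equation}\label{eqn:pde}
\left\{\begin{aligned}
-\nabla\cdot(a\nabla u)+cu&=f&&\text{in }\Omega_1\cup\Omega_2,\\
[u]=0,\quad[a\nabla u\cdot\mathbf n]&=0&&\text{on }\Gamma,\\
u&=g&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
where $a$ equals a constant $a_k>0$ on $\Omega_k$, $0\le c\in L^\infty(\Omega)$, $f\in L^2(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$.

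Many neural solvers for \eqref{eqn:pde} pass the geometry to the network, through a subdomain label \cite{HuLinLai} or through $|\phi|$ \cite{Tseng,Taylor}. Hu, Jin, Wang and Xu \cite{HJWX} base their hybrid iterative deep Ritz method on the level-set neural network (LSNN), a $\tanh$ network with the extra input $(1+e^{\alpha\phi})^{-1}$. Their approximation theorem \cite[Theorem 3.2]{HJWX} assumes that $\phi\in C^\infty$ has no critical point in $\overline\Omega$ and that the solution $u^*$ is piecewise $H^{3/2+r}$, $r>0$. For any $\nu>0$, it gives an LSNN $u_\theta$ of constant depth, width $W$ and parameter bound $W^{\frac92+\frac{2r+2}{d+1}}$ with
\begin{equation}\label{eqn:old}
\|u^*-u_\theta\|_{H^1(\Omega)}\le CW^{-\frac{\gamma(r-\nu)}{(d+1)(1+\gamma r+1.5\gamma)}},\qquad\gamma=\min\{\tfrac{2r+1}{2d},\tfrac12\}.
\end{equation}
The exponent stays below $1/(d+1)$ however large $r$ is, and the construction lets $\alpha$ grow with $W$.

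Much more is known without an interface. Bounds for $\tanh$ networks in Sobolev norms are given in \cite{GuhringRaslan,DeRyck}. Fully connected networks can exploit all of their roughly $W^2$ parameters \cite{Langer,ShenYangZhang,Yang}, and Nagler \cite{Nagler} obtained the exact uniform rate $(W^2\log W)^{-s/d}$ for ReLU networks of fixed depth on H\"older balls of any order $s$. For piecewise smooth functions, Petersen and Voigtlaender \cite{PV} found optimal rates in $L^p$; see also \cite{IF}. For interface problems, Hu and Wu \cite{HuWu} analyze a pair of randomized networks, one for each subdomain, under Barron regularity. These results do not give the $H^1$ rate of a single network across a kink. The difficulty is that two one-sided approximations disagree on $\Gamma$. If a mismatch of size $\eta$ is removed by a cutoff of thickness $\delta$, the squared $H^1$ error is of order $\eta^2/\delta+\delta\ge2\eta$.

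In this work we replace \eqref{eqn:old} by the bound
\begin{equation}\label{eqn:kappa}
\|u^*-u_\theta\|_{H^1(\Omega)}\le C(W^2\log W)^{-\kappa},\qquad\kappa=\min\Big\{\frac{2r+1}{2d},\frac{r+\beta}{2(d-1)}\Big\},
\end{equation}
where $\beta\ge1$ is the H\"older smoothness of $\phi$ near $\Gamma$. First, we prove \eqref{eqn:kappa} for all $r>-\frac12$, for every fixed $\alpha$, and with parameter bound $W^4$ (Theorem~\ref{thm:main}). Second, we prove a corresponding estimate for the flux (Theorem~\ref{thm:flux}). Third, we show that both estimates are optimal, including the logarithm, and we compare them with the rates of networks that have no level-set input (Theorem~\ref{thm:lower}).

The upper bound comes from dividing local polynomial approximations by $\phi$ on a mesh graded towards $\Gamma$. Products of a level-set function with polynomials are familiar from extended finite elements \cite{Sukumar} and from $\phi$-FEM \cite{Duprez}. The point here is to quantify the division when $\phi$ is rough, and to use it only in a layer of the right thickness. The matching lower bound uses three level-set functions that agree pairwise at three different heights.

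Section~\ref{sec:nn} describes the networks and two tools for constructing them. Section~\ref{sec:app} states the upper bounds, which are proved in the appendices, and Section~\ref{sec:opt} treats optimality. Throughout,
\[
n=W^2\log W,
\]
$\chi_E$ is the characteristic function of $E$, $\mathbb P_m$ is the space of polynomials of degree at most $m$, and $\|F\|_{1,\infty,E}=\sup_E(|F|+|\nabla F|)$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $W$ and of the mesh level, and $W$ is always sufficiently large.

\section{Level-set neural networks}\label{sec:nn}

\subsection{Architecture and function spaces}
Let $\mathcal N(D,W,B)$ be the class of fully connected $\tanh$ networks with an affine output layer, depth at most $D$, width at most $W$, and weights and biases bounded by $B$ in modulus. Following \cite{HJWX}, the LSNN class $\mathcal N(D,W,B;\alpha)$ consists of the functions
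\[
u_\theta(x)=\tilde u_\theta(x,t(x)),\qquad t(x)=(1+e^{\alpha\phi(x)})^{-1},
\]
where $\tilde u_\theta\in\mathcal N(D,W,B)$ has $d+1$ inputs. The class with $d$ outputs is $\mathcal N^d(D,W,B;\alpha)$. For $r>-\frac12$ we set
\[
V^r=\{u\in H^1(\Omega):u|_{\Omega_k}\in H^{\frac32+r}(\Omega_k),\ k=1,2\},\qquad\|u\|_{V^r}=\sum_{k=1}^2\|u\|_{H^{3/2+r}(\Omega_k)}.
\]
The broken norm $\|v\|_V^2=\sum_k\|v\|^2_{H^1(\Omega_k)}$ used in \cite{HJWX} agrees with the usual norm on $H^1(\Omega)$. We write $\mathcal C^\beta=C^{k,\beta-k}$ with $k=\lceil\beta\rceil-1$. In particular, $\mathcal C^1$ means Lipschitz.

\subsection{Realization of piecewise polynomials}
We first use the activation $\varrho(z)=\max\{z,0\}^2$, with which the constructions are exact. A \emph{circuit of size $N$} is a $\varrho$-network of depth $O(1)$, width $O(N)$ and parameters bounded by $W^{O(1)}$. Since $z^2=\varrho(z)+\varrho(-z)$, polarization shows that products and the identity are circuits of size $1$. Hence circuits can be composed and multiplied a bounded number of times, and circuits of uniformly bounded depth can be added, with their sizes adding. We use the step function and the bump
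\[
S(z)=2\varrho(z)-4\varrho(z-\tfrac12)+2\varrho(z-1),\qquad\psi(z)=S(2z+\tfrac12)-S(2z-\tfrac32).
\]
Here $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $\operatorname{supp}\psi=[-\frac14,\frac54]$, and $\sum_{k\in\mathbb Z}\psi(\cdot-k)=1$.

Let $\mathcal D_j$ be the set of dyadic cubes $Q=2^{-j}(k_Q+[0,1]^d)$ in $[0,1]^d$. We write $\hat Q$ for the parent of $Q$ and $\Lambda Q$ for its concentric dilate by the factor $\Lambda$. The functions $\psi_Q(x)=\prod_l\psi(2^jx_l-k_{Q,l})$, $Q\in\mathcal D_j$, are supported in $\frac32Q$ and sum to one on $K_0=[\frac14,\frac34]^d$. A \emph{tree of dimension} $d'\in\{d-1,d\}$ is a sequence $\mathcal T_j\subset\mathcal D_j$, $j\ge j_0$, such that $\#\mathcal T_j\lesssim2^{jd'}$ and the parents of the cubes in $\mathcal T_{j+1}$ lie in $\mathcal T_j$.

The following two propositions adapt known techniques. The first combines multilevel quantization and tree coding \cite{BirmanSolomjak,CDDD} with the storage of integer vectors in networks \cite{ShenYangZhang,Siegel,Yang,Nagler}. The second is a change of activation in the spirit of \cite{ZhangLuZhao}, with finite differences as in \cite{GuhringRaslan,DeRyck}.

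\begin{Proposition}\label{prop:tree}
Let $(\mathcal T_j)$ be a tree of dimension $d'$, let $\tau\ge0$, and let $P_Q\in\mathbb P_m$ satisfy
\begin{equation}\label{eqn:tree}
\sum_{Q\in\mathcal T_j}\|P_Q-P_{\hat Q}\|_{L^\infty(Q)}\lesssim2^{j(d'-\tau)},\qquad j\ge j_0,
\end{equation}
where $P_{\hat Q}=0$ for $j=j_0$. Then there are $\tilde P_Q\in\mathbb P_m$ with $\|P_Q-\tilde P_Q\|_{L^\infty(Q)}\lesssim2^{-j\tau}$, $Q\in\mathcal T_j$, and with the following property. If $2^{jd'}\le n$ and $\mathcal S\subset\mathcal T_j$, then $\sum_{Q\in\mathcal S}\psi_Q\tilde P_Q$ and $\sum_{Q\in\mathcal S}\psi_Q$ agree on $K_0$ with circuits of size
\[
(2^{jd'}/\log W)^{1/2}+W^{1/2}\log W.
\]
\end{Proposition}

\begin{proof}
{\it Step 1. Tables.} Let $F(k)=\sum_{i=1}^Nc_i\chi_{\{k\ge k_i\}}$, $k\in\mathbb Z$, where $N$, $c_i$ and the distinct integers $k_i$ are bounded by $W^{O(1)}$. Adding zero terms, assume that $N=p^2$, and relabel the breakpoints as $k_{i,l}$, $1\le i,l\le p$, increasing in lexicographic order. Let $\theta_i$ be the indicator of $k_{i,1}\le k<k_{i+1,1}$, with $k_{p+1,1}=\infty$. For integers we have $\chi_{\{k\ge k'\}}=S(k+1-k')$, and
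\[
F(k)=\sum_i\theta_iF(k_{i,1}-1)+\sum_l\Big(\sum_i\theta_ic_{i,l}\Big)S\Big(k+1-\sum_i\theta_ik_{i,l}\Big).
\]
Thus a circuit of size $\sqrt N$ computes $F$ on $\mathbb Z$.

{\it Step 2. Compressed tables.} Let $F:\mathbb Z\to\mathbb Z$ have support $0\le k_1<\dots<k_N$, with positions and values bounded by $W^{O(1)}$. Put $k_0=-1$. Give the $i$th entry the cost $1+\log_2(k_i-k_{i-1})+\log_2(1+|F(k_i)|)$, and let $\mathcal L$ be the total cost. We claim that a circuit of size $(\mathcal L/\log W)^{1/2}+W^{1/2}$ computes $F$ on $\mathbb Z$.

Let $\lambda=\frac16\log_2W$. Cut the list greedily into runs, each of which is a single entry or has cost at most $\lambda$. Two adjacent runs together cost more than $\lambda$, so there are at most $1+2\mathcal L/\lambda$ runs. The positive integers $k$ have a prefix-free code of length at most $2\log_2k+1$. Hence a run of cost at most $\lambda$ is determined, up to translation, by at most $3\lambda$ bits, and there are at most $2W^{1/2}$ such patterns.

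Place one copy of each pattern that occurs in $F$ on disjoint intervals. This defines a function $F_1$ with at most $2\lambda W^{1/2}+\mathcal L/\lambda$ nonzero values. Then $F(k)=\theta(k)F_1(k+\sigma(k))$, where $\theta$ is the indicator of the intervals spanned by the runs, and $\sigma$ is an integer shift that is constant on each of them and zero elsewhere. Applying Step~1 to $\theta$, $\sigma$ and $F_1$ proves the claim.

{\it Step 3. Locating the input.} Let $p$ be the largest power of $2$ not exceeding $W^{1/2}$, so that $2^j\le W^3\le p^7$. Fix a parity $\pi\in\{0,1\}$, and suppose that $z\in[k-\frac14,k+\frac54]$ with $0\le k=2l+\pi<2^j$. Then $z'=(z-\pi+\frac14)/2$ lies in $[l,l+\frac34]$, so $\chi_{\{l\ge i\}}=S(4(z'-i)+1)$ for all integers $i$. Every function of the leading base-$p$ digit $\lfloor l/p^6\rfloor$ is therefore a combination of $p$ steps. We subtract $p^6\lfloor l/p^6\rfloor$ from $z'$ and repeat. After seven rounds, a circuit of size $W^{1/2}$ has produced all binary digits of $k$.

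We also need the $2$-periodic function $X=\sum_{k\text{ even}}\psi(\cdot-k)$. On $[-4,4]$ it is a circuit of size $1$. If it agrees with a circuit $F$ on $[-2T,2T]$, where $T$ is even, then on $[-2pT,2pT]$
\[
X(z)=\sum_{\pi\in\{0,1\}}\Big(\sum_{k\equiv\pi\ (2),\ |k|\le3p}\psi(z/T-k)\Big)F\big(z-T\sigma_\pi(z/T)\big).
\]
Here $\sigma_\pi$ is a combination of $O(p)$ steps that equals $k$ on $[k-\frac14,k+\frac54]$ for each $k$ in the inner sum. Seven iterations give a circuit of size $W^{1/2}$ for $X$ on $[-W^3,W^3]$.

{\it Step 4. Quantization.} Starting from $\tilde P_{\hat Q}=0$ for $Q\in\mathcal T_{j_0}$, define for $Q\in\mathcal T_i$
\[
\tilde P_Q=\tilde P_{\hat Q}+2^{-i\tau}\sum_{|\gamma|\le m}c_{Q,\gamma}(2^ix-k_Q)^\gamma,
\]
where the integers $c_{Q,\gamma}$ are the rounded coefficients of $2^{i\tau}(P_Q-\tilde P_{\hat Q})$ in this basis. Then $\|P_Q-\tilde P_Q\|_{L^\infty(Q)}\lesssim2^{-i\tau}$ and $|c_{Q,\gamma}|\lesssim1+2^{i\tau}\|P_Q-P_{\hat Q}\|_{L^\infty(Q)}$. By \eqref{eqn:tree}, $\sum_{Q\in\mathcal T_i}|c_{Q,\gamma}|\lesssim2^{id'}$.

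Index $Q\in\mathcal D_i$ by interleaving the binary digits of the coordinates of $k_Q$. The descendants of any cube then occupy an interval of indices. List a subset of $\mathcal T_i$ by increasing index. If two neighbors in the list have distinct ancestors on exactly $l$ levels, level $i$ included, their indices differ by at most $2^{dl}$. The number of neighboring pairs with distinct ancestors on level $i'$ is $O(2^{i'd'})$. So the logarithms of the gaps sum to $O(i+\sum_{i'\le i}2^{i'd'})=O(2^{id'})$. Each table $Q\mapsto c_{Q,\gamma}$ on level $i$ thus has cost $O(2^{id'})$, and the indicator of $\mathcal S$ has cost $O(2^{jd'})$.

The coordinates and indices of all ancestors of $Q\in\mathcal D_j$ are linear in the binary digits of $k_Q$. Fix $\pi\in\{0,1\}^d$. By Steps~2 and~3, summed over $i\le j$, there is a circuit $H_\pi$ of the stated size that equals $\chi_{\mathcal S}(Q)\tilde P_Q$ on $\frac32Q$ whenever $k_Q\equiv\pi\pmod 2$. On $K_0$ we have
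\[
\sum_{Q\in\mathcal S}\psi_Q\tilde P_Q=\sum_\pi H_\pi(x)\prod_{l=1}^dX(2^jx_l-\pi_l).
\]
The same argument applies with $1$ in place of $\tilde P_Q$.
\end{proof}

\begin{Proposition}\label{prop:tanh}
Let $F$ be a scalar or vector valued circuit of size $W$ with $|F|\le W^2$ on a set $E\subset[-1,1]^{d+1}$, and fix $A>0$. Then there is a $\tanh$ network $\tilde F$ of depth $O(1)$, width $O(W)$ and parameters $O(W^3)$ such that $\|F-\tilde F\|_{1,\infty,E}\le W^{-A}$.
\end{Proposition}

\begin{proof}
Let the parameters of $F$ be bounded by $W^b$, with an integer $b\ge1$. Multiply the affine output of layer $l$ by $\lambda_l=\lambda_{l-1}^2W^{-b-3}$, where $\lambda_0=1$. By the homogeneity of $\varrho$, this gives $F=W^LF_0$, where $L\ge4$ is a bounded integer and $F_0$ has parameters bounded by $W^{-3}$. On $[-1,1]^{d+1}$ all pre-activations of $F_0$ are $O(W^{-2})$.

Fix a large integer $q$. Since $\tanh'(1)$ and $\tanh''(1)$ are nonzero, a Vandermonde system gives
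\[
I_l(z)=\sum_{i=0}^{2q}c_{l,i}\tanh(1+iz)=z^l+O(z^{2q+1}),\qquad l=1,2.
\]
So on arguments of size $O(1/W)$, the identity and the product are reproduced, together with their derivatives, up to $O(W^{-2q})$.

Let $\Theta$ be the $q$-fold iterate of $z\mapsto\tanh(Wz)$. It is odd, and $0\le\Theta'\le W^q$. Since $\tanh z\ge\frac12\min\{z,1\}$ for $z\ge0$, the $(q-1)$-fold iterate is at least $\frac12$ when $z\ge W^{2-q}$. For these $z$ we have $|1-\Theta|+\Theta'\lesssim W^qe^{-W}$. Treating $|z|\le W^{2-q}$ separately, we find that $z^2(1+\Theta(z))/2$ and its derivative differ from $\varrho$ and $\varrho'$ by $O(W^{4-q})$ on $[-1,1]$. Write this function as $W\cdot z^2\cdot\frac{1+\Theta(z)}{2W}$ and use $I_1$ and $I_2$. We obtain a $\tanh$ network of bounded size, with parameters $O(W)$, that approximates $\varrho$ with the same accuracy on $[-1/W,1/W]$.

Substitute it for every activation of $F_0$. The weight matrices have absolute row sums at most $1$ and $\varrho'$ is Lipschitz. By induction on the layers, the error in values and gradients is $O(W^{4-q})$. Finally, apply $z\mapsto I_1(Wz)$ to the output $L-3$ times and multiply by $W^3$. Since $|F_0|\le W^{2-L}$ on $E$, all arguments of $I_1$ are $O(1/W)$ there. The total error is $O(W^{L+4-q})$, so $q>L+4+A$ suffices.
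\end{proof}

\section{Approximation analysis}\label{sec:app}
Fix $r>-\frac12$, $\beta\ge1$ and $M\ge1$. We make the following assumption on the geometry.

\begin{Assumption}\label{ass}
{\rm(i)} $\Omega$, $\Omega_1$ and $\Omega_2$ are Lipschitz domains.
{\rm(ii)} The function $\phi$ is locally Lipschitz, with $|\phi|+|\nabla\phi|\le M$ in $\Omega$. For each $x\in\Gamma$ we have $\|\phi\|_{\mathcal C^\beta(B(x,1/M))}\le M$, and $\partial_e\phi\ge1/M$ a.e. in $B(x,1/M)$ for some unit vector $e$.
{\rm(iii)} If $\beta<r+1$, then $\operatorname{dist}(x,\Gamma)\le M|\phi(x)|$ in $\Omega$.
\end{Assumption}

Condition (i) provides the extension operators that are also used in \cite{HJWX}. The level-set functions admitted there satisfy (ii) for every $\beta$, so that (iii) is not needed for them. Condition (ii) allows critical points away from $\Gamma$. This matters, since $\phi$ has an interior extremum whenever one subdomain is an inclusion. Our main result is the following. It is proved in Appendix~\ref{app:main}.

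\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix $\alpha>0$. There is $D_0=D_0(d,r,\beta)$ such that, for every $u\in V^r$ with $\|u\|_{V^r}\le M$ and every $W\ge W_0$, some $u_\theta\in\mathcal N(D_0,W,W^4;\alpha)$ satisfies
\[
\|u-u_\theta\|_{H^1(\Omega)}\le C(W^2\log W)^{-\kappa},\qquad\kappa=\min\Big\{\frac{2r+1}{2d},\frac{r+\beta}{2(d-1)}\Big\}.
\]
The constants $C$ and $W_0$ depend only on $d,r,\beta,M,\alpha,\Omega$ and the Lipschitz characters of $\Omega_1$ and $\Omega_2$.
\end{Theorem}

\begin{Remark}
For smooth $\phi$ the bound is $CW^{-(2r+1)/d}(\log W)^{-(2r+1)/(2d)}$. The exponent of $W$ is always more than four times that in \eqref{eqn:old}. For piecewise $H^2$ solutions it rises from less than $\frac1{24}$ to $1$ when $d=2$, and from less than $\frac1{40}$ to $\frac23$ when $d=3$. The depth is independent of $W$ in both results. We do not track its dependence on $d$ and $r$, which is stated as $C\log(d+2+r)$ in \cite{HJWX}.
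\end{Remark}

The mixed method of \cite{HJWX} also requires an approximation of the flux, whose tangential part jumps across $\Gamma$. The next result is proved in Appendix~\ref{app:more}.

\begin{Theorem}\label{thm:flux}
Let Assumption~\ref{ass}{\rm(i)} hold, and let $\phi\in C^\infty(\mathbb R^d)$ have no critical point on $\{\phi=0\}\cap\overline\Omega$. Fix $\alpha>0$ and $r>\frac12$, and let $u^*$ solve \eqref{eqn:pde}, with $\|u^*\|_{V^r}\le M$. Then there is $\mathbf p_\theta\in\mathcal N^d(D_1,W,W^4;\alpha)$, where $D_1=D_1(d,r)$, such that
\[
\|a\nabla u^*-\mathbf p_\theta\|_{H_{\rm div}(\Omega)}\lesssim(W^2\log W)^{-\frac{2r-1}{2d}},
\]
uniformly in $u^*$.
\end{Theorem}

\section{Optimality and discussions}\label{sec:opt}

\subsection{Lower bounds}
Let $\Omega=(-1,1)^d$, write $x=(x',x_d)$, and fix $c$ and $a_1\ne a_2$. Let $\mathcal P$ be the set of pairs $(\phi,u^*)$ such that Assumption~\ref{ass} holds, $\Gamma$ is a graph $x_d=G(x')$ with $|G|+|\nabla G|\le\frac12$, and $u^*$ solves \eqref{eqn:pde} for some data $(f,g)$, with $\|u^*\|_{V^r}\le M$. The constants in Theorem~\ref{thm:main} are uniform over $\mathcal P$. Define
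\[
\mathcal E_{\rm LS}(W)=\sup_{(\phi,u^*)\in\mathcal P}\ \inf_{0<\alpha\le W^b}\ \inf_{u_\theta\in\mathcal N(D,W,W^b;\alpha)}\|u^*-u_\theta\|_{H^1(\Omega)}.
\]
Let $\mathcal E_{\rm FC}(W)$ be the same quantity for networks in $\mathcal N(D,W,W^b)$ whose only input is $x$. Let $\mathcal E_{\rm div}(W)$ be the same quantity for the approximation of $a\nabla u^*$ in $H_{\rm div}(\Omega)$ by vector valued LSNNs.

\begin{Theorem}\label{thm:lower}
Fix $r>-\frac12$, $\beta\ge1$, $b\ge4$, and sufficiently large $D$ and $M$. Set
\[
\kappa_0=\min\Big\{\frac{2r+1}{2d},\frac{\max\{\beta,r+1\}}{2(d-1)}\Big\}.
\]
Then the following statements hold, with $n=W^2\log W$.
\begin{itemize}
\item[{\rm(i)}] $\mathcal E_{\rm LS}(W)\asymp n^{-\kappa}$.
\item[{\rm(ii)}] $\mathcal E_{\rm FC}(W)\gtrsim n^{-\kappa_0}$. If $\beta\ge r+1$, then $\mathcal E_{\rm FC}(W)\asymp n^{-\kappa_0}$.
\item[{\rm(iii)}] $\mathcal E_{\rm div}(W)\gtrsim n^{-\max\{2r-1,0\}/(2d)}$, even if the supremum is restricted to $\phi=x_d$.
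\end{itemize}
\end{Theorem}

The lower bounds use a variant of the usual entropy argument, which allows the network input $\phi$ to vary with the target.

\begin{Lemma}\label{lem:count}
Fix $D$, $b$, $M$ and $A$. There is $C_1$ with the following property. Let $O_1,\dots,O_N\subset\Omega$ be disjoint open sets, with $N\ge C_1n$. Let $(\phi_\omega,u_\omega)\in\mathcal P$ be indexed by $\omega\in\Sigma^N$, where $\#\Sigma\le3$, and suppose that their restrictions to $O_i$ depend only on $\omega_i$. Let $\epsilon\ge W^{-A}$. Suppose that for every smooth $F:\mathbb R^{d+1}\to\mathbb R$ and every $i$, at least one value of $\omega_i$ satisfies
\begin{equation}\label{eqn:bad}
\|F(\cdot,\phi_\omega)-u_\omega\|^2_{H^1(O_i)}\ge\epsilon^2/N.
\end{equation}
Then $\mathcal E_{\rm LS}(W)\ge\epsilon/3$. The analogous statements hold for $\mathcal E_{\rm FC}$, with $F$ independent of its last variable, and for $\mathcal E_{\rm div}$.
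\end{Lemma}

\begin{proof}
Consider the functions $F(x,y)=\tilde u_\theta(x,(1+e^{\alpha y})^{-1})$ on $\overline\Omega\times[-M,M]$. They have $O(W^2)$ parameters $(\theta,\alpha)$, each bounded by $W^b$. The depth and the first two derivatives of $\tanh$ are bounded, so $F$ and $\nabla F$ are Lipschitz in the parameters with constant $W^{O(1)}$. Hence these functions have a $W^{-A-1}$-net in the norm $\|\cdot\|_{1,\infty}$ with at most $e^{Cn}$ elements.

Choose $\omega$ uniformly at random. For a fixed $F$, the events \eqref{eqn:bad} are independent and have probability at least $\frac13$. By Hoeffding's inequality, the probability that fewer than $N/6$ of them occur is at most $e^{-N/18}$. If $C_1>18C$, then for some $\omega$ every member of the net has error at least $\epsilon/\sqrt6$. Every LSNN then has error at least $\epsilon/\sqrt6-O(W^{-A-1})\ge\epsilon/3$. The other two cases are identical.
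\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound in (i) is Theorem~\ref{thm:main}, and that in (ii) is proved in Appendix~\ref{app:more}. Put $s=\frac32+r$. In each step below, we fix $A$ large and then choose $h$ so that $C_1n\le N\lesssim n$.

{\it Step 1. Oscillations inside a subdomain.} Let $\phi=x_d$. Take $N\asymp h^{-d}$ disjoint cubes $O_i\subset\Omega_1$ of side $h$ and centers $z_i$, and a nonzero $\vartheta_0\in C_c^\infty((-\frac12,\frac12)^d)$. Set
\[
u_\omega=h^s\sum_i\omega_i\vartheta_0((x-z_i)/h),\qquad\omega_i\in\{0,1\}.
\]
These functions solve \eqref{eqn:pde} for suitable $f$. They satisfy $\|u_\omega\|_{H^l}\lesssim h^{s-l}$ for all integers $l\ge0$, and so $\|u_\omega\|_{H^s}\lesssim1$ by interpolation. By the triangle inequality, \eqref{eqn:bad} holds with $\epsilon\asymp h^{s-1}$. Thus $\mathcal E_{\rm LS},\mathcal E_{\rm FC}\gtrsim n^{-(2r+1)/(2d)}$.

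For the flux, the divergence is $a_1\Delta u_\omega$, and we may take $\epsilon\asymp h^{s-2}$. Using the amplitude $h^2$ in place of $h^s$ when $s<2$, we obtain (iii). This step also proves the lower bound in (i) if $\beta\ge r+1$, and that in (ii) if $r\le0$. From now on $r>0$.

{\it Step 2. Oscillating interfaces.} Take $N\asymp h^{1-d}$ disjoint cubes $Q_i'\subset(-1,1)^{d-1}$ of side $h$, and let $O_i=Q_i'\times(-1,1)$. Let $\vartheta_i\in C_c^\infty(Q_i')$ be scaled copies of one function, with $0\le\vartheta_i\le1$ and $\vartheta_i=1$ on $\frac12Q_i'$. Fix $\xi\in C_c^\infty(-1,1)$ with $\xi=1$ on $[-\frac12,\frac12]$.

Suppose that $\Omega_1=\{x_d>G(x')\}$, where $|\partial^\gamma G|\le C_\gamma h^{r+1-|\gamma|}$ for all $\gamma$. Set
\begin{equation}\label{eqn:sol}
w=x_d-G(x')\xi(x_d/h),\qquad u=w/a.
\end{equation}
For small $h$, the smooth function $w$ vanishes on $\Gamma$, and $a\nabla u=\nabla w$. So $u$ solves \eqref{eqn:pde} with $f=-\Delta w+cu$. The function $w-x_d$ is supported in a set of measure $O(h)$, and interpolation gives $\|w\|_{H^s(\Omega)}\lesssim1+h^{r+1}h^{1/2-s}\lesssim1$.

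For (ii), take $\eta=h^{\max\{\beta,r+1\}}$, $G=\eta\sum_i\omega_i\vartheta_i$ with $\omega_i\in\{0,1\}$, and $\phi_\omega=x_d-G$. The resulting pairs belong to $\mathcal P$. On $\frac12Q_i'\times(0,\eta)$, the derivative $\partial_du_\omega$ equals $1/a_1$ if $\omega_i=0$ and $1/a_2$ if $\omega_i=1$. So \eqref{eqn:bad} holds with $\epsilon^2\asymp\eta$ for all $F=F(x)$. This proves the lower bound in (ii).

{\it Step 3. Three level-set functions.} Let $\beta<r+1$. Put $\eta=h^{r+1}$ and $\delta=Lh^{r+2-\beta}$, with a large constant $L\ge16$. Then $\eta/\delta\le1/L$, and $4\delta\le h$ for small $h$. Let
\[
\ell_1(y)=0,\qquad\ell_2(y)=1+y,\qquad\ell_3(y)=4-2y,
\]
and for $\omega\in\{1,2,3\}^N$ define
\[
\phi_\omega(x)=x_d-\eta\,\xi(x_d/h)\sum_i\vartheta_i(x')\,\ell_{\omega_i}(x_d/\delta).
\]
On each $O_i$, the perturbation is the sum of two bumps of scale $h$, with amplitudes $O(\eta)$ and $O(\eta h/\delta)=O(h^\beta/L)$. Therefore $\|\phi_\omega-x_d\|_{\mathcal C^\beta}\lesssim h^{r+1-\beta}+1/L$. We fix $L$ so that $\partial_d\phi_\omega\ge\frac12$ for small $h$. The zero set of $\phi_\omega$ is then the graph of
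\[
G=\sum_i\frac{\eta\,\vartheta_i\,\ell_{\omega_i}(0)}{1-(\eta/\delta)\,\vartheta_i\,\ell_{\omega_i}'},\qquad|G|\le5\eta<\delta,
\]
and $|\phi_\omega|\ge\frac12|x_d-G|$. With $u_\omega$ given by \eqref{eqn:sol}, we have $(\phi_\omega,u_\omega)\in\mathcal P$.

Fix $F$, $i$ and $x'\in\frac12Q_i'$. When $\omega_i=l$, write $G_l=G(x')$ and $E_l(x_d)=F(x,\phi_\omega(x))-u_\omega(x)$. Thus $G_1=0$ and $G_2\ge\eta$. We have $\ell_1(-1)=\ell_2(-1)$, $\ell_2(1)=\ell_3(1)$ and $\ell_3(2)=\ell_1(2)$. At the corresponding heights $F$ receives the same input in two configurations, and so it cancels:
\[
E_1(-\delta)-E_2(-\delta)=\frac{G_1-G_2}{a_2},\quad
E_2(\delta)-E_3(\delta)=\frac{G_2-G_3}{a_1},\quad
E_3(2\delta)-E_1(2\delta)=\frac{G_3-G_1}{a_1}.
\]
Adding these identities gives
\[
-\int_{-\delta}^{2\delta}E_1'\,dx_d+\int_{-\delta}^{\delta}E_2'\,dx_d+\int_\delta^{2\delta}E_3'\,dx_d=(G_2-G_1)\Big(\frac1{a_1}-\frac1{a_2}\Big).
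\]
By the Cauchy--Schwarz inequality, $\sum_l\int_{-\delta}^{2\delta}|E_l'|^2dx_d\gtrsim\eta^2/\delta\asymp h^{r+\beta}$. Integration over $\frac12Q_i'$ yields \eqref{eqn:bad} with $\epsilon^2\asymp h^{r+\beta}\asymp n^{-(r+\beta)/(d-1)}$. Together with Step~1, this proves (i).
\end{proof}

\subsection{The role of the level-set input}
Let $\beta_*=1+\frac{(d-2)r-1}{d}$. An LSNN attains the exponent $\frac{2r+1}{2d}$, which is optimal even without an interface, exactly when $\beta\ge\beta_*$. In particular, a Lipschitz level-set function suffices whenever $(d-2)r\le1$.

If $(d-2)r>1$, a standard network attains this exponent exactly when $\beta\ge\beta_*+r$. So the extra input saves precisely $r$ derivatives of the interface, and $\kappa>\kappa_0$ for $1<\beta<\beta_*+r$. For example, when $d=5$, $r=\frac32$ and $\beta=\frac52$, the exact exponents are $\kappa=\frac25$ and $\kappa_0=\frac5{16}$. For smooth $\phi$ the two architectures have the same order.

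Part (iii) shows that Theorem~\ref{thm:flux} is sharp. It also shows that for $r\le\frac12$, a bound on $\|u^*\|_{V^r}$ gives no uniform decay of the flux error. Thus the $H_{\rm div}$ estimate mentioned after \cite[Theorem 3.2]{HJWX} can hold uniformly in this range only under further assumptions on the data.

\section{Conclusions}
We have determined the worst-case $H^1$ error of constant-depth LSNNs up to constants, for every piecewise Sobolev order above one and every H\"older order $\beta\ge1$ of the level-set function. For smooth interfaces we have done the same for the flux. The results concern approximation only, and do not address sampling or training. For standard networks with $\beta<r+1$ we have proved only a lower bound.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
After some preparation, the proof has five steps. Steps~1 and~2 approximate $u$ away from a thin neighborhood of $\Gamma$. Step~3 divides the local polynomials by $\phi$, Step~4 uses the quotients to resolve the kink, and Step~5 assembles the network.

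By a similarity we may assume that $\overline\Omega\subset K_0$. The function $1-2t=\tanh(\alpha\phi/2)$ satisfies Assumption~\ref{ass} with a larger $M$, and we rename it $\phi$. Thus $|\phi|\le1$, and $\phi$ is an affine function of the network input. Put $s=\frac32+r>1$ and $m=\lceil s\rceil-1$. Extend $u|_{\Omega_k}$ to $U_k\in H^s(\mathbb R^d)$ with norm $O(1)$. Then
\[
u=U_2+\chi_{\Omega_1}w,\qquad w=U_1-U_2,
\]
and $w$ has zero trace on $\Gamma$.

There are $C_0$ and $\rho_0>0$ such that, if $\rho\le\rho_0$ and $B(x,\rho)$ meets both subdomains, then
\begin{equation}\label{eqn:ahlfors}
\mathcal H^{d-1}(\Gamma\cap B(x,C_0\rho))\gtrsim\rho^{d-1}.
\end{equation}
Indeed, since $\Omega$ is Lipschitz, $\Omega\cap B(x,2\rho)$ lies in a subset of $\Omega\cap B(x,C_0\rho)$ that is uniformly bi-Lipschitz to a cube of side $\rho$. Each $\Omega_k$, being Lipschitz, fills a volume $\gtrsim\rho^d$ of this set. The relative isoperimetric inequality gives \eqref{eqn:ahlfors}. By Assumption~\ref{ass}(ii), the estimate applies to every $x\in\Gamma$.

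Let $\mathcal G_j$ be the set of $Q\in\mathcal D_j$ for which $5Q$ meets both subdomains, and define $\mathcal T_j\supset\mathcal G_j$ in the same way with $15Q$. Since $\partial\Omega_1$ is Lipschitz, a cube of level $i\le j$ contains $O(2^{(j-i)(d-1)})$ cubes of $\mathcal T_j$. In particular, both families are trees of dimension $d-1$.

Write $h=2^{-j}$ and $\Gamma_Q=\Gamma\cap\Lambda Q$. We fix $\Lambda$ so large that $\mathcal H^{d-1}(\Gamma_Q)\gtrsim h^{d-1}$ for $Q\in\mathcal T_j$ and small $h$, and that $B(x,(M+C_0)h)\subset\Lambda Q$ for $x\in\frac32Q$. We then fix $j_0$ so that $\operatorname{diam}(\Lambda Q)\le\min\{\rho_0,1/(2M)\}$ for $j\ge j_0$. For $Q\in\mathcal T_j$, Assumption~\ref{ass}(ii) shows that $\Gamma_Q$ lies in a Lipschitz graph, and that
\begin{equation}\label{eqn:layer}
|\{x\in\Lambda Q:|\phi(x)|\le\delta\}|\lesssim\delta h^{d-1},\qquad\delta>0.
\end{equation}
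The scaled trace inequality on this graph reads
\begin{equation}\label{eqn:trace}
\|v\|^2_{L^2(\Gamma_Q)}\lesssim h^{-1}\|v\|^2_{L^2(\Lambda Q)}+h\|\nabla v\|^2_{L^2(\Lambda Q)}.
\end{equation}
We also use the following consequence of the Remez inequality \cite{BrudnyiGanzburg}. If $O$ is a ball or a cube and $E\subset O$ has measure $|E|\gtrsim|O|$, then
\begin{equation}\label{eqn:remez}
\|P\|_{L^\infty(O)}\lesssim|O|^{-1/2}\|P\|_{L^2(E)},\qquad P\in\mathbb P_m.
\end{equation}

\noindent{\it Step 1. Local polynomials.}
Let $\|U\|_{H^s(\mathbb R^d)}\lesssim1$. For $Q\in\mathcal D_j$, let $P_Q$ be the $L^2(\Lambda Q)$ projection of $U$ onto $\mathbb P_m$, and put $\epsilon_Q=h^{s-d/2}|U|_{H^s(\Lambda Q)}$. The Bramble--Hilbert lemma, which also holds for fractional $s$ \cite{DupontScott}, and the bounded overlap of the cubes give
\begin{equation}\label{eqn:bh}
\|U-P_Q\|_{L^2(\Lambda Q)}+h\|\nabla(U-P_Q)\|_{L^2(\Lambda Q)}\lesssim h^{d/2}\epsilon_Q,\qquad\sum_{Q\in\mathcal D_j}\epsilon_Q^2\lesssim h^{2s-d}.
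\end{equation}
Set $P_{\hat Q}=0$ and $\epsilon_{\hat Q}=1$ for $Q\in\mathcal D_{j_0}$. Since $\Lambda Q\subset\Lambda\hat Q$, we have
\begin{equation}\label{eqn:diff}
\epsilon_Q+\|P_Q-P_{\hat Q}\|_{L^\infty(\Lambda Q)}\lesssim\epsilon_{\hat Q}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eqn:tree} holds on any tree of dimension $d'$ with $\tau=s-(d-d')/2$. The polynomials from Proposition~\ref{prop:tree} therefore satisfy
\begin{equation}\label{eqn:quant}
\sum_Q\Big(h^{-2}\|U-\tilde P_Q\|^2_{L^2(\Lambda Q)}+\|\nabla(U-\tilde P_Q)\|^2_{L^2(\Lambda Q)}\Big)\lesssim h^{2s-2}+h^{d-d'-2+2\tau}\lesssim h^{2s-2},
\end{equation}
where the sum runs over level $j$ of the tree. Moreover,
\begin{equation}\label{eqn:sup}
\|\tilde P_Q\|_{L^\infty(\Lambda Q)}\lesssim1+\sum_{i=j_0}^j2^{i(d/2-s)}\lesssim2^{j(d-1)/2}.
\end{equation}
Let $J_0$ and $J$ be the largest integers with $2^{J_0d}\le n$ and $2^{J(d-1)}\le n$. Using the full tree $(\mathcal D_j)$, we obtain a circuit $\tilde U=\sum_{Q\in\mathcal D_{J_0}}\psi_Q\tilde P_Q$ of size $W$ with
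\begin{equation}\label{eqn:bulk}
\|U-\tilde U\|_{H^1(\Omega)}\lesssim n^{-(s-1)/d}.
\end{equation}
This takes care of $U_2$. From now on $U=w$.

\medskip\noindent{\it Step 2. Approximation away from $\Gamma$.}
Let $\zeta_j=\sum_{Q\in\mathcal G_j}\psi_Q$. Suppose that the supports of $\psi_Q$ and $\psi_{Q'}$ meet, where $Q\in\mathcal D_j$ and $Q'\in\mathcal D_{j-1}$. Then the centers differ by at most $\frac94h$ in each coordinate, so $5Q\subset5Q'\subset15Q$. The first inclusion gives $\zeta_{j-1}\zeta_j=\zeta_j$ in $\Omega$, and hence
\[
1-\zeta_J=(1-\zeta_{J_0})+\sum_{j=J_0+1}^J\zeta_{j-1}(1-\zeta_j).
\]
Let $\mathcal S_{J_0}=\{Q\in\mathcal D_{J_0}:5Q\cap\Omega_2=\emptyset\}$, and let $\mathcal S_j=\{Q\in\mathcal T_j:5Q\cap\Omega_2=\emptyset\}$ for $j>J_0$. By the second inclusion, almost everywhere in $\Omega$,
\[
\chi_{\Omega_1}(1-\zeta_J)=\sum_{Q\in\mathcal S_{J_0}}\psi_Q+\sum_{j=J_0+1}^J\zeta_{j-1}\sum_{Q\in\mathcal S_j}\psi_Q.
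\]
Accordingly we define
\[
v_0=\sum_{Q\in\mathcal S_{J_0}}\psi_Q\tilde P_Q+\sum_{j=J_0+1}^J\zeta_{j-1}\sum_{Q\in\mathcal S_j}\psi_Q\tilde P_Q.
\]
In the first sum, $\tilde P_Q$ comes from the full tree. In the other sums, and in the rest of the proof, it comes from the tree $(\mathcal T_j)$. By Proposition~\ref{prop:tree}, $v_0$ is a circuit of size
\[
W+\sum_{j\le J}\big((2^{j(d-1)}/\log W)^{1/2}+W^{1/2}\log W\big)\lesssim W.
\]
Since $|\nabla\zeta_{j-1}|+|\nabla\psi_Q|\lesssim2^j$, the estimate \eqref{eqn:quant} gives
\begin{equation}\label{eqn:far}
\|\chi_{\Omega_1}(1-\zeta_J)w-v_0\|_V\lesssim\sum_{j\ge J_0}2^{-j(s-1)}\lesssim n^{-\frac{2r+1}{2d}}.
\end{equation}

\noindent{\it Step 3. Division by $\phi$.}
Set
\[
\mu=\beta\quad\text{if }\beta<r+1,\qquad\mu=\frac12+\frac{(2r+1)(d-1)}{2d}\quad\text{if }\beta\ge r+1.
\]
In both cases $0<\mu\le\beta$ and $\mu<r+1$. For $Q\in\mathcal G_j$, let $Q_i$ be its ancestor on level $i$, with $Q_j=Q$, and put
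\[
\lambda_Q=\sum_{i=j_0}^j2^{i\mu}\epsilon_{\hat Q_i},\qquad\|v\|_Q=\|v\|_{L^\infty(\Lambda Q)}+h\|\nabla v\|_{L^\infty(\Lambda Q)}.
\]
Minkowski's inequality, \eqref{eqn:bh} and the count of descendants give
\begin{equation}\label{eqn:lambda}
\Big(\sum_{Q\in\mathcal G_j}\lambda_Q^2\Big)^{1/2}\lesssim\sum_{i=j_0}^j2^{i\mu}\,2^{\frac{(j-i)(d-1)}2}\,2^{-i(s-\frac d2)}=h^{\frac{1-d}2}\sum_{i=j_0}^j2^{i(\mu-r-1)}\lesssim h^{\frac{1-d}2}.
\end{equation}
Telescoping \eqref{eqn:diff} and using inverse estimates, we also get
\begin{equation}\label{eqn:coef}
\epsilon_Q\lesssim\epsilon_{\hat Q}\le\lambda_Qh^\mu,\qquad\|\partial^\gamma P_Q\|_{L^\infty(\Lambda Q)}\lesssim\lambda_Q\max\{1,h^{\mu-|\gamma|}\}.
\end{equation}
We claim that there is $Z_Q\in\mathbb P_m$ with
\begin{equation}\label{eqn:div}
\|P_Q-\phi Z_Q\|_Q\lesssim\lambda_Qh^\mu,\qquad\|Z_Q\|_Q\lesssim\lambda_Q.
\end{equation}

Choose orthonormal coordinates $y=(y',y_d)$ centered at a point of $\Gamma_Q$, with the $y_d$-axis along the vector $e$ of Assumption~\ref{ass}(ii). Let $k=\lceil\mu\rceil-1$. If $k=0$, set $Z_Q=0$ and $R_Q=P_Q(0)$. If $k\ge1$, let $T$ be the Taylor polynomial of $\phi$ of degree $k$ at the origin. Then $T(0)=0$ and $\|\phi-T\|_Q\lesssim h^\mu$, and the linear part $T_1$ satisfies $\partial_dT_1\ge1/M$. Every homogeneous polynomial of degree $l$ can be written as $T_1Z+R(y')$, with $Z$ and $R$ homogeneous of degrees $l-1$ and $l$, and this decomposition is a uniformly bounded linear map. Applying it successively in degrees $0,\dots,k$, we find $Z_Q\in\mathbb P_{k-1}$ and $R_Q=R_Q(y')\in\mathbb P_k$ such that $P_Q-TZ_Q-R_Q$ has no terms of degree at most $k$. Their coefficients are $O(\lambda_Q)$ by \eqref{eqn:coef}, because $k<\mu$. In both cases the remaining terms have degree at least $k+1\ge\mu$, so \eqref{eqn:coef} yields
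\begin{equation}\label{eqn:rem}
\|P_Q-\phi Z_Q-R_Q\|_Q\lesssim\lambda_Qh^\mu.
\end{equation}

Both $\phi$ and $w$ vanish on $\Gamma_Q$. By \eqref{eqn:rem}, \eqref{eqn:trace}, \eqref{eqn:bh} and \eqref{eqn:coef},
\[
\|R_Q\|_{L^2(\Gamma_Q)}\lesssim\|P_Q-w\|_{L^2(\Gamma_Q)}+h^{\frac{d-1}2}\lambda_Qh^\mu\lesssim h^{\frac{d-1}2}\lambda_Qh^\mu.
\]
The projection of $\Gamma_Q$ to the $y'$-plane has measure $\gtrsim h^{d-1}$, and $R_Q$ depends only on $y'$. So \eqref{eqn:remez} in dimension $d-1$ gives $\|R_Q\|_Q\lesssim\lambda_Qh^\mu$. This proves \eqref{eqn:div}.

Next we quantize the quotients. If $\mu\le1$, we keep $\tilde Z_Q=0$. Let $\mu>1$ and $j>j_0$. By \eqref{eqn:diff}, \eqref{eqn:coef} and \eqref{eqn:div}, we have $|\phi(Z_Q-Z_{\hat Q})|\lesssim\lambda_Qh^\mu$ on $\Lambda Q$. By \eqref{eqn:layer}, $|\phi|\gtrsim h$ on at least half of $\Lambda Q$. Hence \eqref{eqn:remez} gives $\|Z_Q-Z_{\hat Q}\|_{L^\infty(Q)}\lesssim\lambda_Qh^{\mu-1}$. Since $\sum_{\mathcal G_j}\lambda_Q\lesssim h^{1-d}$ by \eqref{eqn:lambda}, Proposition~\ref{prop:tree} applies on the tree $(\mathcal G_j)$ with $\tau=\mu-1$, and produces polynomials $\tilde Z_Q$.

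We have $\|\phi\|_Q\lesssim h$ and $\|P_Q-\tilde P_Q\|_Q\lesssim h^{r+1}$. So in all cases the residual $E_Q=\tilde P_Q-\phi\tilde Z_Q$ satisfies
\begin{equation}\label{eqn:EQ}
\|E_Q\|_Q\lesssim\lambda_Qh^\mu,\qquad\|\tilde Z_Q\|_Q\lesssim\lambda_Q.
\end{equation}

\noindent{\it Step 4. Resolving the kink.}
From now on $j=J$, so that $h\asymp n^{-1/(d-1)}$, and all sums run over $\mathcal G_J$. The functions $\bar P=\sum\psi_Q\tilde P_Q$ and $\bar Z=\sum\psi_Q\tilde Z_Q$ are circuits of size $W$. By \eqref{eqn:quant},
\begin{equation}\label{eqn:near}
\|\zeta_Jw-\bar P\|_{H^1(\Omega_1)}\lesssim h^{s-1}\lesssim n^{-\kappa}.
\end{equation}
We construct $v_\Gamma$ that vanishes in $\Omega_2$ and satisfies
\begin{equation}\label{eqn:kink}
\|\bar P-v_\Gamma\|_{H^1(\Omega_1)}\lesssim n^{-\kappa}.
\end{equation}

If $\beta\ge r+1$, take $v_\Gamma=\phi_+\bar Z$, where $\phi_+=\max\{\phi,0\}$. In $\Omega_1$ we have $\bar P-v_\Gamma=\sum\psi_QE_Q$. By \eqref{eqn:EQ} and \eqref{eqn:lambda}, the squared error is bounded by a multiple of
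\[
\sum h^{d-2}\lambda_Q^2h^{2\mu}\lesssim h^{2\mu-1}\asymp n^{-\frac{2r+1}d}.
\]

If $\beta<r+1$, we use the quotient only in a thinner layer. Set
\[
v_\Gamma=\phi_+\bar Z+S(\phi/\delta)(\bar P-\phi\bar Z),\qquad\delta=h^{r+2-\beta}\le h.
\]
In $\Omega_1$ we have $\bar P-v_\Gamma=(1-S(\phi/\delta))\sum\psi_QE_Q$. The term indexed by $Q$ vanishes outside $L_Q=\{x\in\Omega\cap\frac32Q:0<\phi<\delta\}$. Let $x\in L_Q$. By Assumption~\ref{ass}(iii) and \eqref{eqn:ahlfors}, the ball $B_x=B(x,(M+C_0)\delta)\subset\Lambda Q$ contains a part of $\Gamma$ of measure $\gtrsim\delta^{d-1}$. Therefore
\[
|E_Q(x)|^2\lesssim\delta^{1-d}\|E_Q\|^2_{L^2(\Gamma\cap B_x)}+\delta^2\|\nabla E_Q\|^2_{L^\infty(\Lambda Q)}.
\]
We integrate over $L_Q$ and use Fubini's theorem, \eqref{eqn:layer} and \eqref{eqn:EQ} to get
\[
\delta^{-2}\|E_Q\|^2_{L^2(L_Q)}+\|\nabla E_Q\|^2_{L^2(L_Q)}\lesssim\delta^{-1}\|E_Q\|^2_{L^2(\Gamma_Q)}+\delta h^{d-1}\lambda_Q^2h^{2\beta-2}.
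\]
On $\Gamma_Q$ we have $E_Q=\tilde P_Q-w$. So \eqref{eqn:trace} and \eqref{eqn:quant} give $\sum\|E_Q\|^2_{L^2(\Gamma_Q)}\lesssim h^{2r+2}$. Summing over $Q$ and using \eqref{eqn:lambda}, we obtain
\[
\|\bar P-v_\Gamma\|^2_{H^1(\Omega_1)}\lesssim\delta^{-1}h^{2r+2}+\delta h^{2\beta-2}=2h^{r+\beta}\asymp n^{-\frac{r+\beta}{d-1}}.
\]
This proves \eqref{eqn:kink} in both cases.

\medskip\noindent{\it Step 5. The network.}
By \eqref{eqn:bulk}, \eqref{eqn:far}, \eqref{eqn:near} and \eqref{eqn:kink},
\[
\|u-(\tilde U_2+v_0+v_\Gamma)\|_{H^1(\Omega)}\lesssim n^{-\kappa}.
\]
In $v_\Gamma$, replace $\phi_+$ by $\phi S(\phi/\delta')$, where $\delta'=n^{-2r-2}\le h$. The difference of these two functions vanishes outside $\{0<\phi<\delta'\}$, is bounded by $\delta'$, and has a bounded gradient. By \eqref{eqn:layer}, \eqref{eqn:EQ} and \eqref{eqn:lambda}, this changes $v_\Gamma$ by $O(\sqrt{\delta'})=O(n^{-\kappa})$ in $H^1(\Omega)$.

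The approximation now has the form $F(x,\phi(x))$, where $F$ is a circuit of size $W$. Its depth and the exponent in its parameter bound depend only on $d$, $r$ and $\beta$. By \eqref{eqn:sup}, \eqref{eqn:lambda} and \eqref{eqn:EQ}, we have $|F|\le Cn^{1/2}\log n\le W^2$ on $E=\{(x,\phi(x)):x\in\Omega\}$. Since $\nabla\phi$ is bounded, Proposition~\ref{prop:tanh} with $A=3\kappa$ gives an LSNN with error $O(n^{-\kappa})$, width at most $C_2W$ and parameters at most $C_2W^3$. Replacing $W$ by $\lfloor W/C_2\rfloor$ completes the proof.\qed

\section{Proofs of the remaining upper bounds}\label{app:more}
We keep the normalizations and the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
Extend the two pieces of $\mathbf p=a\nabla u^*$ to $\mathbf P_1,\mathbf P_2\in H^{r+1/2}(\mathbb R^d)^d$, and put $\mathbf q=\mathbf P_1-\mathbf P_2$. The flux condition gives $\mathbf q\cdot\nabla\phi=0$ on $\Gamma$. We represent this tangential jump by a skew-symmetric matrix, as in \cite[Lemma 2.1]{Zhang}. Choose $\mathbf e\in C_c^\infty(\mathbb R^d)^d$ with $\mathbf e\cdot\nabla\phi=1$ on $\Gamma$, and set
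\[
\mathbf K=\mathbf q\mathbf e^\top-\mathbf e\mathbf q^\top,\qquad\mathbf z=\mathbf p-\chi_{\Omega_1}\mathbf K\nabla\phi.
\]
On $\Gamma$ we have $\mathbf K\nabla\phi=\mathbf q$. So $\mathbf z$ has no jump, and its components belong to $V^{r-1}$.

Let $\epsilon=n^{-(2r-1)/(2d)}$. Appendix~\ref{app:main}, with $r-1$ in place of $r$ and with $\beta=r+1$, gives a circuit $\tilde{\mathbf z}$ in $(x,\phi)$ with $\|\mathbf z-\tilde{\mathbf z}\|_{H^1(\Omega)}\lesssim\epsilon$. Applying \eqref{eqn:bulk} to the entries above the diagonal gives a skew-symmetric circuit $\tilde{\mathbf K}$ with $\|\mathbf K-\tilde{\mathbf K}\|_{H^1(\Omega)}\lesssim\epsilon$. Both have size $W$, and $R=\|\tilde{\mathbf K}\|_{1,\infty,\Omega}\le W^{O(1)}$.

For a skew-symmetric $\mathbf B\in H^1(\Omega)^{d\times d}$ we have $\nabla\phi\cdot\mathbf B\nabla\phi=0$, and so
\[
\nabla\cdot\big(S(\phi/\delta)\mathbf B\nabla\phi\big)=S(\phi/\delta)\,\nabla\cdot(\mathbf B\nabla\phi).
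\]
Letting $\delta\to0$ shows that the same identity holds with $\chi_{\Omega_1}$ in place of $S(\phi/\delta)$. Also $|\{x\in\Omega:|\phi|<\delta\}|\lesssim\delta$. Hence, for $\delta\le1$ and any $\mathbf g\in H^1(\Omega)^d$,
\[
\|\mathbf p-\tilde{\mathbf z}-S(\phi/\delta)\tilde{\mathbf K}\mathbf g\|_{H_{\rm div}(\Omega)}\lesssim\epsilon+R\delta^{1/2}+R\delta^{-1}\|\nabla\phi-\mathbf g\|_{H^1(\Omega)}.
\]
First take for $\delta$ a negative power of $W$ such that $R\delta^{1/2}\le\epsilon$. Then apply \eqref{eqn:bulk} to a compactly supported smooth extension of $\nabla\phi|_\Omega$, with a fixed Sobolev order larger than $d/2$ and so large that the last term is $O(\epsilon)$. The resulting circuit $\mathbf g$ is bounded, by the first inequality in \eqref{eqn:sup}. Thus $\tilde{\mathbf z}+S(\phi/\delta)\tilde{\mathbf K}\mathbf g$ is a circuit of size $W$ that is bounded by $W^2$ in $\Omega$. We conclude with Proposition~\ref{prop:tanh}, as in Step~5.
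\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lower}{\rm(ii)}]
The argument applies to any geometry satisfying Assumption~\ref{ass} with $\beta\ge r+1$. In this case, the input $\phi$ enters the approximation of Appendix~\ref{app:main} only through the term $\phi_+\bar Z$.

For $Q\in\mathcal T_j$, let $T_Q$ be the Taylor polynomial of $\phi$ of degree $\lceil\beta\rceil-1$ at the center of $Q$. These polynomials satisfy \eqref{eqn:tree} with $\tau=\beta$. Proposition~\ref{prop:tree} gives a circuit $\bar\phi=\sum_{Q\in\mathcal T_J}\psi_Q\tilde T_Q$ of size $W$, whose only input is $x$. Every neighbor of a cube in $\mathcal G_J$ lies in $\mathcal T_J$, so with $h=2^{-J}$,
\[
|\phi-\bar\phi|+h|\nabla(\phi-\bar\phi)|\lesssim h^\beta\quad\text{on }\Omega\cap\operatorname{supp}\bar Z.
\]
On this set, $\phi_+-\bar\phi S(\bar\phi/h^\beta)$ is $O(h^\beta)$. Its gradient is $O(1)$ where $|\phi|\le Ch^\beta$ and $O(h^{\beta-1})$ elsewhere. By \eqref{eqn:layer}, \eqref{eqn:EQ} and \eqref{eqn:lambda},
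\[
\big\|\big(\phi_+-\bar\phi S(\bar\phi/h^\beta)\big)\bar Z\big\|^2_{H^1(\Omega)}\lesssim\sum_{Q\in\mathcal G_J}\lambda_Q^2\big(h^{d-1+\beta}+h^{d+2\beta-2}\big)\lesssim h^\beta\asymp n^{-\frac\beta{d-1}}.
\]
We therefore have a circuit in $x$ alone with error $O(n^{-\kappa_0})$. Proposition~\ref{prop:tanh} converts it into a $\tanh$ network, as in Step~5.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BirmanSolomjak}
M.~S. Birman and M.~Z. Solomjak.
\newblock Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$.
\newblock {\em Math. USSR-Sb.}, 2:295--317, 1967.

\bibitem{BrudnyiGanzburg}
Yu.~A. Brudnyi and M.~I. Ganzburg.
\newblock On an extremal problem for polynomials in $n$ variables.
\newblock {\em Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem{CDDD}
A.~Cohen, W.~Dahmen, I.~Daubechies, and R.~DeVore.
\newblock Tree approximation and optimal encoding.
\newblock {\em Appl. Comput. Harmon. Anal.}, 11:192--226, 2001.

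\bibitem{DeRyck}
T.~De~Ryck, S.~Lanthaler, and S.~Mishra.
\newblock On the approximation of functions by tanh neural networks.
\newblock {\em Neural Networks}, 143:732--750, 2021.

\bibitem{DupontScott}
T.~Dupont and R.~Scott.
\newblock Polynomial approximation of functions in {S}obolev spaces.
\newblock {\em Math. Comp.}, 34:441--463, 1980.

\bibitem{Duprez}
M.~Duprez and A.~Lozinski.
\newblock $\phi$-{FEM}: a finite element method on domains defined by level-sets.
\newblock {\em SIAM J. Numer. Anal.}, 58:1008--1028, 2020.

\bibitem{GuhringRaslan}
I.~G\"uhring and M.~Raslan.
\newblock Approximation rates for neural networks with encodable weights in smoothness spaces.
\newblock {\em Neural Networks}, 134:107--130, 2021.

\bibitem{HuWu}
J.~Hu and S.~Wu.
\newblock Error analysis for solving elliptic interface problems with randomized neural networks.
\newblock arXiv:2609.26534, 2026.

\bibitem{HJWX}
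T.~Hu, B.~Jin, F.~Wang, and Y.~Xu.
\newblock A hybrid iterative deep {R}itz method for elliptic interface problems.
\newblock arXiv:2609.27325, 2026.

\bibitem{HuLinLai}
W.-F. Hu, T.-S. Lin, and M.-C. Lai.
\newblock A discontinuity capturing shallow neural network for elliptic interface problems.
\newblock {\em J. Comput. Phys.}, 469:111576, 2022.

\bibitem{IF}
M.~Imaizumi and K.~Fukumizu.
\newblock Advantage of deep neural networks for estimating functions with singularity on hypersurfaces.
\newblock arXiv:2011.02256, 2020.

\bibitem{Langer}
S.~Langer.
\newblock Approximating smooth functions by deep neural networks with sigmoid activation function.
\newblock {\em J. Multivariate Anal.}, 182:104696, 2021.

\bibitem{Nagler}
T.~Nagler.
\newblock Optimal approximation of smooth functions by {ReLU} neural networks.
\newblock arXiv:2610.22693, 2026.

\bibitem{PV}
P.~Petersen and F.~Voigtlaender.
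\newblock Optimal approximation of piecewise smooth functions using deep {ReLU} neural networks.
\newblock {\em Neural Networks}, 108:296--330, 2018.

\bibitem{ShenYangZhang}
Z.~Shen, H.~Yang, and S.~Zhang.
\newblock Optimal approximation rate of {ReLU} networks in terms of width and depth.
\newblock {\em J. Math. Pures Appl.}, 157:101--135, 2022.

\bibitem{Siegel}
J.~W. Siegel.
\newblock Optimal approximation rates for deep {ReLU} neural networks on {S}obolev and {B}esov spaces.
\newblock arXiv:2211.14400, 2022.

\bibitem{Sukumar}
N.~Sukumar, D.~L. Chopp, N.~Mo\"es, and T.~Belytschko.
\newblock Modeling holes and inclusions by level sets in the extended finite-element method.
\newblock {\em Comput. Methods Appl. Mech. Eng.}, 190:6183--6200, 2001.

\bibitem{Taylor}
J.~M. Taylor, D.~Pardo, and J.~Mu\~noz-Matute.
\newblock Regularity-conforming neural networks ({ReCoNNs}) for solving partial differential equations.
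\newblock arXiv:2405.14110, 2024.

\bibitem{Tseng}
Y.-H. Tseng, T.-S. Lin, W.-F. Hu, and M.-C. Lai.
\newblock A cusp-capturing {PINN} for elliptic interface problems.
\newblock {\em J. Comput. Phys.}, 491:112359, 2023.

\bibitem{Yang}
Y.~Yang.
\newblock On the optimal approximation of {S}obolev and {B}esov functions using deep {ReLU} neural networks.
\newblock arXiv:2409.00901, 2024.

\bibitem{ZhangLuZhao}
Shijun Zhang, J.~Lu, and H.~Zhao.
\newblock Deep network approximation: beyond {ReLU} to diverse activation functions.
\newblock {\em J. Mach. Learn. Res.}, 25, 2024.

\bibitem{Zhang}
Shun Zhang.
\newblock {FOSLS-deRhaNN}: native de {R}ham neural classes for $H(\mathrm{div})$ and $H(\mathrm{curl})$ with applications to first-order system least-squares neural network methods for partial differential equations.
\newblock arXiv:2610.08016, 2026.

\end{thebibliography}

\end{document}
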